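# Routing from the Idle List when Servers are Strategic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopalakrishnan, Doroudi, Ward and Wierman study an $M/M/N$ queue whose identical servers pick their own service rates, above $\lambda/N$, to maximize their idle fraction less a convex effort cost $c$. They show that a large class of policies that route by idle-time order all behave like Random, and that in symmetric equilibrium these policies need spare capacity of order $\lambda$. We determine what can be achieved with the same information. An *idle-list policy* is any nonidling rule that sees only the currently idle servers, in the order in which they became idle. It observes no service rates and keeps no other state.

With linear staffing and waiting costs, we prove that the optimal cost over idle-list policies and their pure equilibria is $c_S\lambda/\bar a+\Theta(\sqrt{\lambda\log\lambda})$ as $\lambda\to\infty$. Here $c_S$ is the cost per server and $\bar a c'(\bar a)=1$. No routing policy has a smaller leading term, and for linear effort cost this term is $4/27$ of the optimum under Random. The upper bound comes from a policy that uses the five longest-idle servers as its memory and has an exact symmetric equilibrium. The lower bound holds for every pure equilibrium, symmetric or not, and rules out square-root staffing for these policies. The results are asymptotic, and the constants in the construction are large.

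## 1. Introduction.

When the servers of a queue are people, the routing rule is also an incentive scheme. A server who finishes early rests only until the next job is sent to her, so the rule decides what her effort is worth.

Gopalakrishnan, Doroudi, Ward and Wierman [7] made this precise for the $M/M/N$ queue and proved a *policy-space collapse*. Random, Longest Idle Server First (LISF) and all their other idle-time-order-based policies have the same steady state, and so give the same incentives. Under these policies the optimal staffing is $\lambda/a^\star+o(\lambda)$ for an explicit constant $a^\star$, and a fixed fraction of the capacity stands idle. They improve on Random only for two servers, using policies that know the service rates.

Service rates are hard to observe, whereas any system that runs LISF already keeps an ordered list of its idle servers. The collapse suggests that nothing can be gained from this list. However, it covers only rules that pick a position in the list without regard to which server holds which position. *This paper determines how much can be gained from the list once that restriction is dropped.*

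### 1.1. Contributions of this paper.

*A lower bound (Section 3):* An idle-list policy forgets everything whenever all servers are busy, and a policy that forgets often cannot reward effort strongly. We deduce that, when the load per server and the minimum rate are of order one, every pure equilibrium has spare capacity $\Omega(\sqrt{N\log N})$ (Theorem 1). The bound covers asymmetric equilibria, which [7] leaves open, and policies that treat servers unequally, such as static priorities.

*A matching construction (Section 4):* Spare capacity of that order is enough to turn the list into a reliable memory. Our policy stores a name and a counter in the identities of the five longest-idle servers. It audits the servers in turn and keeps busy any server who fails. In large systems, it sustains essentially every common rate that is too fast for Random, leaves this much spare capacity, and is better for a server than working nonstop at the minimum rate (Theorem 2).

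*Optimal staffing (Section 5):* In the model of [7], the optimal cost over idle-list policies is $c_S\lambda/\bar a+\Theta(\sqrt{\lambda\log\lambda})$, where $\bar a>a^\star$ (Theorem 3). Knowing the rates would not improve the leading term. If the minimum rate $\lambda/N$ is replaced by a constant below $\bar a$, idle-list policies are optimal among all routing policies to within $O(1)$.

### 1.2. Related work.

The closest work after [7] concerns policies that observe the rates. Gopalakrishnan [6] compares pooled and dedicated queues when jobs are routed in proportion to a power of the rates, and treats the pooled case numerically. Büke, dos Reis and Platonov [3] analyze a wider family of rate-weighted policies for heterogeneous servers under linear safety staffing. They obtain regimes with sublinear safety staffing by making the utility of idleness steep near zero. We keep the linear utility of [7] and observe no rates. Other work changes the incentives through payments [13], finite buffers [14] or customer ownership [1]. For nonstrategic servers, square-root staffing is optimal [2, 8], and the value of dispatcher memory in load balancing is studied in [4].

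Several of our tools are borrowed. The comparison with a server who drops to the minimum rate is from the proof of Theorem 12 in [7], and $\bar a$ is the threshold in their $M/M/1$ example. The lower bound uses likelihood-ratio differentiation [5], and the upper bound uses perturbation formulas for Markov chains [12]. Statistical review followed by punishment is classical in repeated agency problems [11], as are random-walk tests with finite memory [9]. Storing information in the arrangement of the items themselves is the idea behind implicit data structures [10].

## 2. A model for routing from the idle list.

### 2.1. Model and notation.

Jobs arrive in a Poisson stream of rate $\lambda$ to one FIFO queue with $N$ servers, labeled by $\mathbb Z_N$. Server $i$ has exponential service times of rate $\mu_i$. Service is not preempted, and no server idles while a job waits. Write
$$a=\lambda/N,\qquad \Delta=\sum_i\mu_i-\lambda .$$

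Server $i$ chooses $\mu_i\in(b,\infty)$ to maximize $I_i-c(\mu_i)$, where $I_i$ is her long-run idle fraction. The cost $c$ is convex and twice continuously differentiable, with $c'>0$ on $(0,\infty)$. We call $b>0$ the *floor*. The model of [7] has $b=\lambda/N$.

An *equilibrium* is a pure Nash equilibrium. If $\Delta\le0$ we set $I_i=0$. Such a profile is never an equilibrium, since any server gains by slowing down. If $\Delta>0$ the throughput is $\lambda$, so
$$\sum_i\mu_iI_i=\Delta. \tag{1}$$

### 2.2. Idle-list policies.

The *idle list* $s=(s_1,\dots,s_k)$ names the idle servers, with the longest-idle first. A server who becomes idle is appended to it.

**Definition 1.** An *idle-list policy* assigns to each nonempty list $s$ a probability distribution $p^s$ on its positions. A job that finds the list $s$ goes to $s_j$ with probability $p^s(j)$.

The distributions may be designed using $\lambda$, $N$ and $c$, but do not depend on the rates that the servers choose. The idle-time-order-based policies of [7, Theorem 9] are the special case in which $p^s$ depends only on the set $\{s_1,\dots,s_k\}$.

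The list and the queue length form a Markov chain. For $\Delta>0$ it has a unique stationary law, and each $I_i$ is a rational function of the rates.

### 2.3. A benchmark for all routing policies.

Let $\bar a$ be the unique solution of $\bar a\,c'(\bar a)=1$, and let
$$a_b=\max_{\mu\ge b}\ \mu\,\bigl(1-c(\mu)+c(b)\bigr).$$
The following bound applies to any routing policy with well-defined idle fractions, including policies that know the rates and the whole history.

**Proposition 1.** *Every equilibrium satisfies $I_i\ge c(\mu_i)-c(b)$ for all $i$, and $N\ge\lambda/a_b$. If $b=\lambda/N$, then*
$$a\,c'(a)\,(1+\Delta/\lambda)\le1, \tag{2}$$
*and in particular $N>\lambda/\bar a$.*

## 3. A lower bound on spare capacity.

Let $T$ be the largest expected time, over all initial lists, until every server is busy. This is the time scale on which the policy can remember anything, and it limits the marginal value of effort.

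**Lemma 1.** *Under any idle-list policy, if $\Delta>0$, then*
$$\mu_i\frac{\partial I_i}{\partial\mu_i}\le 32\sqrt{1+\mu_iT}\;I_i\log\frac{4e}{I_i}+\frac{\mu_iI_i}{\Delta}.$$

A server who is rarely idle therefore has an incentive to work only if $T$ is large. In turn, $T$ can be large only if there is spare capacity.

**Lemma 2.** *Fix $0<b_0<b_1$. Suppose that $b_0\le b\le a\le b_1$, that all rates exceed $b$, and that $\Delta>0$. Put $\beta=\Delta/\sqrt{b\lambda}$. Then, uniformly over idle-list policies,*
$$T=O\bigl((1+\beta)e^{\beta^2/2}+\log N\bigr).$$

Together, the two lemmas give our lower bound.

**Theorem 1.** *Fix $c$ and $0<b_0<b_1$. For all large enough $N$, if $b_0\le b\le a\le b_1$, then every equilibrium under every idle-list policy satisfies*
$$\Delta^2\ge b\lambda\,(2\log N-8\log\log N).$$

Waiting costs play no part here: with less spare capacity there is no equilibrium at all. In particular, the Halfin–Whitt regime $\Delta=\Theta(\sqrt\lambda)$ cannot occur.

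## 4. A policy that audits the servers.

The policy alternates between audits and penalties. An audit of server $J$ runs a random walk on $\{0,\dots,m\}$, started at $1$. The walk steps down if $J$ completes a job before a random timer of rate $\theta$ rings, and steps up otherwise. If it reaches $m$, then $J$ is given first priority for arriving jobs during a long penalty phase, which leaves her almost no idle time. The policy then audits $J+1$.

The difficulty is that the name $J$, the position of the walk and the timer must all be realized through the list alone.

### 4.1. The code.

The *head* of the list is the unordered set $\{s_1,\dots,s_5\}$. Routing a job to a member of the head replaces her by $s_6$. The policy can therefore rewrite the head one element at a time, provided that it first brings the right server to position six.

Let $L_0,\dots,L_m$ be distinct two-element subsets of $\{7,\dots,\lfloor N/2\rfloor\}$ such that consecutive ones share an element. These exist for $m\le N^{3/2}$ and large $N$: list the pairs by increasing larger element $y$, starting each block with $\{y-1,y\}$.

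Put $H_k=\{1,2,3\}\cup L_k$. Let $x_k=4$ for even $k$ and $x_k=5$ for odd $k$. Draw the following arrows, each of which exchanges one element.

- *Entry:* $\{1,2,3,4,5\}\to\{1,2,3,4,\min L_1\}\to H_1$.
- *Up,* for $0<k<m$: $H_k\to\{1,2,x_k\}\cup L_k\to\{1,2,x_k\}\cup L_{k+1}\to H_{k+1}$.
- *Down,* for $0<k<m$: $H_k\to\{1,3,x_k\}\cup L_k\to\{1,3,x_k\}\cup L_{k-1}\to H_{k-1}$.
- *Exit,* for $k\in\{0,m\}$: $H_k\to\{1,2,3,5,\min L_k\}\to\{1,2,3,5,6\}\to\{2,3,4,5,6\}$.

The displayed sets, other than $\{2,3,4,5,6\}$, are the *patterns*. A *codeword* is a translate $J+H$ of a pattern $H$, where $J\in\mathbb Z_N$ is called the *suspect*. The codeword determines $J$, because $J+1$ is its only member that is cyclically preceded by at least $N/2$ consecutive nonmembers. The arrows translate as well, and the last exit arrow leads to the entry codeword of suspect $J+1$.

Because $x_k$ alternates, the intermediate patterns on the up and down paths are distinct. So each pattern has one outgoing arrow, except $H_1,\dots,H_{m-1}$, which have two arrows that add the same element. The server to be added is the *key* of the codeword. The suspect is neither the key nor a member of the codeword.

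### 4.2. The routing rule.

The policy has parameters $m$, $\theta\in(0,\lambda)$ and $\eta\in(0,1)$. To *follow* an arrow is to route the job to the member of the head whom the arrow removes. If the head is a codeword with suspect $J$, an arriving job is routed as follows.

- **(R1)** If $s_6$ is not the key, route to $J$ if she is idle, and otherwise to $s_6$.
- **(R2)** If $s_6$ is the key and the pattern is not one of $H_1,\dots,H_m$, route to $J$ if she is idle, and otherwise follow the arrow.
- **(R3)** If $s_6$ is the key and the pattern is $H_k$ with $0<k<m$, follow the down arrow if $J$ is idle. If $J$ is busy, follow the up arrow with probability $\theta/\lambda$, and otherwise route to $s_7$.
- **(R4)** If $s_6$ is the key and the pattern is $H_m$, follow the arrow with probability $\eta$. Otherwise, route to $J$ if she is idle, and uniformly among $s_7,s_8,\dots$ if she is busy.

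Two more rules cover the remaining cases.

- **(R5)** If the head is not a codeword, consider its members whose exchange for $s_6$ reduces the number of exchanges needed to reach a codeword. Route uniformly among them, or to $s_6$ if there are none.
- **(R0)** If the list has fewer than six entries, or a rule calls for an entry beyond the sixth and there is none, route uniformly among the idle servers.

This is an idle-list policy, and it commutes with rotation of the labels. A *penalty phase* is a period during which (R4) is in force. The first six servers stay idle throughout it, and we call them *parked*. The $N-7$ servers who are neither parked nor the suspect are *ordinary*.

### 4.3. The idle fraction of a deviating server.

Fix $0<b_0<b_1$ and put $b_2=b_1+1+1/c'(b_0)$. Server $0$ works at rate $z\in[b_0,b_2]$, and all others work at rate $\mu$, where $b_0\le a<\mu\le b_1$. Let $I(z)$ be the idle fraction of server $0$, and put $\varepsilon=1-a/\mu$. We assume
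$$\varepsilon\ge K\sqrt{\frac{\log N}{N}},\quad \sqrt N\le m\le N^{3/2},\quad \theta=\mu e^{-\gamma/m},\quad 6\le\frac{\gamma}{\log N}\le7,\quad \eta=N^{-B}, \tag{3}$$
where $B,K\ge3$ are absolute constants chosen in Proposition 2. All estimates are for large $N$ and are uniform in these parameters.

The *auxiliary system* discards every job to which (R0) would apply. It lives on lists of length at least five and never loses its memory. Its audits can be solved exactly.

**Lemma 3.** *In the auxiliary system, whatever the past, an audit that starts from the entry codeword of $J$ leads to a penalty phase with probability $g(\mu_J)$, where*
$$g(z)=\Bigl(\sum_{k=0}^{m-1}(z/\theta)^k\Bigr)^{-1}.$$

Each round audits every server once, so the long-run share of penalty phases that fall on server $0$ is
$$q(z)=\frac{g(z)}{g(z)+(N-1)g(\mu)}.$$

Now let a penalty phase of the auxiliary system run forever, with arrival rate $\lambda'=(1-\eta)\lambda$. Server $0$ is idle with probability $u(z)=z/(z+\lambda')$ if she is the suspect, with probability $1$ if she is parked, and with some probability $\psi(z)$ if she is ordinary. She is parked for exactly six suspects. This suggests the approximation
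$$\hat I=qu+(1-q)v,\qquad v=\frac{6+(N-7)\psi}{N-1}.$$

**Lemma 4.** *Let $v_0(z)=\varepsilon z/(\varepsilon z+a)$. On $[b_0,b_2]$, we have $v=v_0+O(N^{-1/2})$, $v'=v_0'+o(1)$, and $v'',v'''=O(1)$.*

The function $v_0$ is concave, with $v_0(\mu)=\varepsilon$ and $\mu v_0'(\mu)=\varepsilon(1-\varepsilon)$. The last quantity is also the limiting marginal incentive under Random, so the extra incentive comes from $q$.

An exact equilibrium requires the approximation to hold for derivatives as well as values.

**Proposition 2.** *There are absolute constants $B$ and $K$ such that, under (3) and for all large enough $N$, the function $I-\hat I$ and its first two derivatives are at most $N^{-2}$ in absolute value on $[b_0,b_2]$.*

### 4.4. Symmetric equilibrium.

We can now say which rates the policy sustains.

**Theorem 2.** *Fix $c$, $0<b_0<b_1$ and $\delta>0$. The following holds for all large enough $N$. Suppose that $b_0\le b\le a<\mu\le b_1$, and that $\varepsilon=1-a/\mu$ satisfies*

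1. $\varepsilon\ge K\sqrt{(\log N)/N}$;
2. $c(\mu)-c(b)\le\varepsilon-2\mu/\lambda$;
3. $\mu c'(\mu)\ge\varepsilon(1-\varepsilon)+\delta$.

*Then, for suitable $m$ and $\theta$, the rate $\mu$ is a symmetric equilibrium under the policy of Section 4.2.*

Condition 1 is necessary up to the constant, by Theorem 1. Condition 2 is necessary up to the term $2\mu/\lambda$, by Proposition 1. Condition 3 restricts attention to rates for which Random gives too weak an incentive.

## 5. Staffing.

As in [7], the system cost is $c_SN+\overline w\lambda\overline W$, where $c_S,\overline w>0$ and $\overline W$ is the mean waiting time in equilibrium. Let $C^\lambda$ be the infimum of this cost over staffing levels, idle-list policies and their equilibria.

**Theorem 3.** *The following hold as $\lambda\to\infty$.*

*(a) Let the floor be $b=\lambda/N$. Then*
$$C^\lambda=\frac{c_S\lambda}{\bar a}+\Theta\bigl(\sqrt{\lambda\log\lambda}\bigr).$$
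*Moreover, there is $\kappa>0$ such that, for large $\lambda$, no idle-list policy has an equilibrium with $N<\lambda/\bar a+\kappa\sqrt{\lambda\log\lambda}$.*

*(b) Let the floor be a constant $b\in(0,\bar a)$. Then $C^\lambda=c_S\lambda/a_b+O(1)$.*

*In both cases, the upper bound is attained by symmetric equilibria with bounded rates, and no routing policy has equilibrium cost below the leading term.*

Faster service only shortens waits. The theorem is therefore unchanged under the convention of [7] that the servers select the largest symmetric equilibrium.

For comparison, the optimal cost under idle-time-order-based policies, over symmetric equilibria with bounded rates, is $c_S\lambda/a^\star+o(\lambda)$ [7, Theorem 8]. Here $a^\star$ is the largest $a$ for which $a(\mu-a)=\mu^3c'(\mu)$ has a positive solution. Any solution has $a<\mu$ and $\mu c'(\mu)\le1/4$, so $a^\star<\bar a$. For $c(\mu)=c_E\mu^p$, the formula in [7, Lemma 3] gives
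$$\frac{\bar a}{a^\star}=\Bigl(\frac{p+2}{p+1}\Bigr)^{1+1/p}(p+2)^{1/p}.$$
This ratio is $27/4$ for linear cost, about $3.08$ for quadratic cost, and about $2.30$ for cubic cost.

Part of this gain relies on the floor $\lambda/N$, but not all of it. With $c(\mu)=\mu$ and any constant floor $b<1$, we have $a_b=(1+b)^2/4>1/4$, whereas $a^\star=4/27$.

## 6. Concluding remarks.

The linear spare capacity found in [7] is not forced by the information in the idle list. The list alone supports the best possible leading term. What the information does force is spare capacity of order $\sqrt{\lambda\log\lambda}$.

Our policy marks a limit and is not a practical proposal. It needs very large $N$, its penalty phases are long, and we make no claim that its equilibrium is unique or dynamically stable. The constants in Theorem 3(a) do not match. It would be interesting to close that gap, and to learn whether the same order is attainable by policies that see only the *set* of idle servers, to which Theorem 1 already applies.

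---

# Technical Appendix

## PROOFS FROM SECTION 2

### Proof of Proposition 1.

A server who switches to a rate $z>b$ has utility at least $-c(z)$. Letting $z\downarrow b$ gives $I_i\ge c(\mu_i)-c(b)$. Hence $\lambda=\sum_i\mu_i(1-I_i)\le Na_b$.

If $b=a$, then (1), convexity and the Cauchy–Schwarz inequality give
$$\Delta\ge c'(a)\sum_i\mu_i(\mu_i-a)=c'(a)\Bigl(a\Delta+\sum_i(\mu_i-a)^2\Bigr)\ge c'(a)\Bigl(a\Delta+\frac{\Delta^2}{N}\Bigr).$$
Dividing by $\Delta$ gives (2). Since $xc'(x)$ is increasing, $a<\bar a$. ∎

## PROOFS FROM SECTION 3

### Proof of Lemma 1.

Let $\pi$ be the stationary law, and let $\emptyset$ be the state with all servers busy and no queue. For a set $F$ of nonempty lists, put $Z_F=\pi(F)/\pi(\emptyset)$. The balance equations give
$$Z_F=\int_0^\infty\alpha\,e^{tQ^\circ}1_F\,dt,$$
where $Q^\circ$ is the generator restricted to nonempty lists and $\alpha$ is the vector of rates from $\emptyset$ into them.

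The integrand is the mass of the paths that leave $\emptyset$ at time $0$, do not return by time $t$, and end in $F$. The policy does not depend on $\mu_i$. So the density of such a path involves $\mu_i$ only through the factor $\mu_i^{D}e^{-\mu_iU}$, where $D$ counts the completions of server $i$, including any at time $0$, and $U$ is her busy time. We may differentiate under the integral because $e^{tQ^\circ}$ and its derivative decay exponentially, locally uniformly in $\mu_i$.

Consider the stationary process at time $0$. Let $S$ be the value of $D-\mu_iU$ accumulated since the last exit from $\emptyset$, with $S=0$ if no server is idle. Decomposing by the time of that exit gives
$$\mu_i\,\partial Z_F/\partial\mu_i=\mathbb E[S1_F]/\pi(\emptyset).$$
Summing over the states with a queue gives $1/\pi(\emptyset)=Z_{\rm all}+1+\lambda/\Delta$, where $Z_{\rm all}$ corresponds to the set of all nonempty lists. If $F_i$ is the set of lists that contain $i$, then $I_i=\pi(\emptyset)Z_{F_i}$, and so
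$$\mu_i\frac{\partial I_i}{\partial\mu_i}=\mathbb E[S1_{F_i}]-I_i\,\mathbb E[S]+\mu_iI_i\,\pi(\emptyset)\frac{\lambda}{\Delta^2}. \tag{4}$$
The last term is at most $\mu_iI_i/\Delta$, because $\pi(\emptyset)\le\Delta/\lambda$.

It remains to bound $S$. Put $\omega=\sqrt{1+\mu_iT}$, fix $x>0$, and let $t=xT$. By Markov's inequality and the Markov property, the list is nonempty throughout $[-t,0]$ with probability at most $2^{-\lfloor x/2\rfloor}\le2e^{-x/16}$.

Outside that event, $|S|\le2\sup_{r\le t}|M_r|$, where $M$ is the compensated completion process of server $i$ started at time $-t$. For $|\xi|\le1$, the process $\exp(\xi M_r-\xi^2\mu_ir)$ is a supermartingale, since $e^\xi-1-\xi\le\xi^2$. Taking $\xi=\pm1/(4\omega)$ gives
$$\mathbb P\Bigl(\sup_{r\le t}|M_r|\ge x\omega/2\Bigr)\le2e^{-x/8+x/16}.$$
Thus $\mathbb P(|S|>x\omega)\le4e^{-x/16}$. For any event $F$ of probability $p$, it follows that
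$$\mathbb E[|S|1_F]\le\omega\int_0^\infty\min(p,4e^{-x/16})\,dx=16\,\omega\,p\log(4e/p).$$
Apply this to the first two terms of (4), with $p=I_i$ and $p=1$. ∎

### Proof of Lemma 2.

Put $n=\lambda/b\ge N$ and $d=\Delta/b$, so that $\beta=d/\sqrt n$. A list of length $k\ge1$ shrinks at rate $\lambda$ and grows at rate at most $\lambda+\Delta-bk\le\lambda e^{(d-k)/n}$. Define
$$t_k=\frac1\lambda\sum_{l\ge0}\ \prod_{j=k}^{k+l-1}e^{(d-j)/n},\qquad\text{so that}\qquad \lambda t_k=1+\lambda e^{(d-k)/n}t_{k+1}.$$
The function $s\mapsto t_1+\dots+t_{|s|}$ has drift at most $-1$ on nonempty lists. Hence $T\le t_1+\dots+t_N$.

For every $k\ge1$, the $l$th product is at most $e^{(ld-l^2/2)/n}=e^{\beta^2/2}e^{-(l-d)^2/(2n)}$. This gives $\lambda t_k\le(1+\sqrt{2\pi n})e^{\beta^2/2}$. For $k>d+\sqrt n$, a geometric series gives $\lambda t_k\le1+n/(k-d)$. Therefore
$$\lambda T\le(d+\sqrt n)(1+\sqrt{2\pi n})e^{\beta^2/2}+N+n(1+\log N).$$
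Divide by $\lambda=bn$. ∎

### Proof of Theorem 1.

Suppose that an equilibrium has $\beta^2<2\log N-8\log\log N$. Lemma 2 gives $T=O(N(\log N)^{-7/2})$.

By (1), some server $i$ has $\mu_iI_i\le\Delta/N$. For this server, $I_i\le\Delta/(bN)=O(\sqrt{(\log N)/N})$. Since $p\log(4e/p)$ is increasing on $(0,1]$,
$$I_i\log(4e/I_i)=O\bigl(N^{-1/2}(\log N)^{3/2}\bigr).$$
Her action set is open, so her first order condition holds. Dividing the bound of Lemma 1 by $\mu_i\ge b_0$, we obtain
$$c'(b_0)\le c'(\mu_i)=\frac{\partial I_i}{\partial\mu_i}\le\frac{32\sqrt{1+b_0T}}{b_0}\,I_i\log\frac{4e}{I_i}+\frac1{b_0N}=O\bigl((\log N)^{-1/4}\bigr).$$
This is impossible for large $N$. ∎

## PROOFS FROM SECTION 4

### Preliminaries.

The routing rule ignores the order of the first five entries. We therefore identify lists that differ only in that order, and the resulting processes are still Markov.

We use the supremum norm for functions, the $\ell^1$ norm for measures, and the maximum absolute row sum for matrices. Write $\operatorname{osc}h=\max h-\min h$. Every generator below is affine in $z$, with derivative
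$$(Q_1h)(s)=h(s^+)-h(s),$$
where $s^+$ is $s$ with server $0$ appended if she is busy, and $s^+=s$ otherwise. We use four facts.

**(F1) Interpolation.** On $[b_0,b_2]$, which has length at least one, and for $0<t\le1/4$,
$$\|F'\|+\|F''\|=O\bigl(t^{-2}\|F\|+t\|F'''\|\bigr).$$
This Landau–Kolmogorov inequality follows from Taylor expansions with steps $t$ and $2t$.

**(F2) Stopping.** Suppose that copies of a finite chain with generator $Q$ start from $s$ and $s'$ and are stopped at times of mean at most $t$. If the stopped states are within total variation distance $d$, then Dynkin's formula gives
$$|h(s)-h(s')|\le2t\|Qh\|+d\operatorname{osc}h.$$

**(F3) Perturbation.** Suppose that a finite chain has a unique stationary law $\pi$, and that $\|Q_1h\|\le L\|Qh\|$ for all $h$. Then $\|\pi^{(k)}\|\le k!(2L)^k$, with derivatives taken in $z$. To see this, given $f$, solve $Qh=\pi f-f$. Differentiating $\pi Q=0$ gives $\pi^{(k)}Q+k\pi^{(k-1)}Q_1=0$, so $\pi^{(k)}f=k\pi^{(k-1)}Q_1h$. The bound follows by induction.

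**(F4) Coupling in a penalty phase.** Consider two copies of an unending penalty phase of the auxiliary system, with the same suspect. If their idle *sets* differ in one server, the sets can be coupled to agree in mean time at most $1/b_0$. From any two states, the *lists* can be coupled to agree in mean time $O(N)$.

To prove (F4), give each server the same Poisson completion clock in both copies, ignoring rings while she is idle. Give each arrival a common ranking, with the suspect first and the ordinary servers after her in uniformly random order. Each copy uses the first server in the ranking who is idle in that copy.

An arrival cannot enlarge the symmetric difference of the idle sets. Indeed, the first ranked server who is idle in either copy is either removed from both, or is a discrepancy whose removal is accompanied by at most one new discrepancy. Each discrepancy also disappears at rate at least $b_0$. The expected number of discrepancies thus decays at least as fast as $e^{-b_0t}$. This proves the first claim, and shows that any two sets agree in mean time $O(\log N)$.

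After the sets agree, the lists agree once each unparked server who is then idle has received a job. Call an arrival *free* if it finds the suspect busy. While the suspect has priority, the next free arrival comes in mean time $O(1/N)$. It selects any given idle ordinary server with probability at least $1/N$. Each server therefore waits $O(1)$ on average, and summing over servers proves the second claim.

### Proof of Lemma 3.

We first show that $J$ is busy whenever (R3) comes into force during the audit. This can happen in three ways.

- The head has just become $J+H_k$. This occurs through (R2), which follows its arrow only when $J$ is busy.
- Rule (R1) has just removed $s_6$. Then $J$ was already busy or has just received the job.
- The key has just joined a list of length five. Then $J$ is not on the list.

Mark each arrival independently with probability $\theta/\lambda$, and use the marks as the coin in (R3). If a marked arrival comes before $J$ completes her job, the walk steps up. Otherwise $J$ becomes idle, and the next arrival makes the walk step down. So, whatever the past, the step is up with probability $\theta/(\theta+\mu_J)$. The gambler's ruin formula shows that the walk reaches $m$ before $0$, starting from $1$, with probability $g(\mu_J)$. ∎

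### Proof of Lemma 4.

Work in the stationary unending penalty phase in which server $0$ is ordinary. The idle set is itself a Markov chain. By (F4) and (F2), fact (F3) applies with $L=2/b_0$. So the first three derivatives of $\psi$ are $O(1)$.

Let $Y$ be the number of idle ordinary servers. It increases at rate
$$\mu(N-Y)+O(1)=\lambda'-\mu(Y-\varepsilon N)+O(1).$$
It decreases at rate $\lambda'$, unless $Y=0$ or the suspect $J$ is idle. Hence the drift of $(Y-\varepsilon N)^2$ is at most
$$-2\mu(Y-\varepsilon N)^2+2N\lambda'1\{J\text{ idle}\}+O(N).$$
This drift has mean zero, and $\lambda'\,\mathbb P(J\text{ idle})\le\mu$. Therefore $\mathbb E|Y-\varepsilon N|=O(\sqrt N)$.

Let $\chi$ indicate that server $0$ is idle, and let $A$ be the event that she is idle and $J$ is busy. Flow balance for server $0$ gives $\lambda'\mathbb E[1_A/Y]=z(1-\psi)=O(1)$. Also, $\lambda'\mathbb P(A)=\lambda\psi+O(1)$. Stationarity of $\chi Y$ now gives
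$$
\begin{aligned}
0&=z\,\mathbb E[(1-\chi)(Y+1)]+\mu\,\mathbb E[\chi(N-7-Y)]-\lambda'\,\mathbb E[1_A(2-1/Y)]\\
&=z(1-\psi)\varepsilon N+\lambda\psi-2\lambda\psi+O(\sqrt N).
\end{aligned}
$$
Thus $\psi=v_0+O(N^{-1/2})$, and the same holds for $v$. Applying (F1) to $v-v_0$ with $t=N^{-1/6}$ gives $v'=v_0'+o(1)$. ∎

### Proof of Proposition 2.

Write $\operatorname{poly}$ for a bound $N^C$ that holds for large $N$, with $C$ an absolute constant. In Steps 1 and 2, $C$ depends on neither $B$ nor $K$. In Step 3, $B$ has been fixed, and $C$ does not depend on $K$.

Let $f$ indicate that server $0$ is idle, and let $\tilde I(z)$ be her idle fraction in the auxiliary system. By (3),
$$N^{-9}\le g(\mu)\le N^{-5},\qquad 1-g(z)\ge\frac{b_0}{b_0+b_1}. \tag{5}$$

*Step 1: From any state, the auxiliary system reaches a penalty phase in mean time* $\operatorname{poly}$.

Under (R1), the key becomes idle in mean time at most $1/b_0$. She then receives no job and advances one position at each free arrival, so she reaches position six in mean time $O(1)$. After that, (R2) changes the head in mean time $O(1/N)$, and (R3) does so in mean time at most $1/\theta$.

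The same argument applies under (R5), with the key replaced by any server whose addition can bring the head closer to a codeword. After at most five such changes the head is a codeword, and it remains one.

An audit walk $X_n$ is absorbed in at most $m^2$ steps on average, because one of $X_n^2-n$ and $(m-X_n)^2-n$ is a submartingale until absorption. An audit, or the remainder of one, therefore takes mean time $O(m^2)$. By Lemma 3 and (5), the expected number of audits before a penalty is $O(N^9)$. This proves the claim.

*Step 2: $\tilde I$ is close to $\hat I$.*

Let $\mathcal P$ be the set of penalty states, and let $A$ be the generator of the unending penalty phase on $\mathcal P$. A penalty phase lasts an independent exponential time of rate $\zeta=\lambda\eta$. Define the following matrices.

- $R=\zeta(\zeta-A)^{-1}$ gives the law of the last state of a penalty phase.
- $\Gamma$ is the deterministic transition that ends the phase.
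- $G$ gives the expected time spent in each state outside $\mathcal P$ before $\mathcal P$ is reached.
- $E$ gives the law of the state at which $\mathcal P$ is reached.

The initial states of successive penalty phases form a Markov chain with kernel $P=R\Gamma E$.

We first bound derivatives. The matrix $G$ is minus the inverse of the generator restricted to the complement of $\mathcal P$, and $\|G\|\le\operatorname{poly}$ by Step 1. Differentiating the inverse gives $\|G^{(k)}\|\le k!\,2^k\|G\|^{k+1}$. The matrix $E$ is $G$ times a rate matrix that is affine in $z$ and has norm $O(N)$. Next,
$$R^{(k)}=k!\,R\,\bigl[Q_1(\zeta-A)^{-1}\bigr]^k,\qquad \|Q_1(\zeta-A)^{-1}\|\le\int_0^\infty\|Q_1e^{tA}\|\,dt=O(N),$$
by (F4), since $s$ and $s^+$ have the same suspect. So $R$, $G$, $E$ and $P$ have three derivatives bounded by $\operatorname{poly}$, *regardless of* $\eta$.

We next show that $P$ mixes. By (F4), two rows of $R$ with the same suspect are within total variation distance
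$$O(\zeta N)=O(\eta N^2)\le1/2. \tag{6}$$
By Lemma 3 and (5), from any state of $\mathcal P$, the next penalty falls on server $1$ with probability at least
$$(1-g(z))(1-g(\mu))^Ng(\mu)\ge N^{-10}.$$
Any two rows of $P^2$ are therefore within distance $1-N^{-10}/2$. It follows that, for some $n\le\operatorname{poly}$, any two rows of $P^n$ are within distance $1/4$.

Thus $P$ has a unique stationary law $\nu$, and every signed measure $\xi$ of total mass zero satisfies $\|\xi\|\le2\|\xi-\xi P^n\|\le2n\|\xi-\xi P\|$. Differentiating $\nu=\nu P$ gives
$$\nu^{(k)}-\nu^{(k)}P=\sum_{j<k}\binom kj\nu^{(j)}P^{(k-j)},$$
so $\|\nu^{(k)}\|\le\operatorname{poly}$ for $k\le3$. The Markov renewal reward theorem gives
$$\tilde I=\frac{\nu Rf+\zeta\,\nu R\Gamma Gf}{1+\zeta\,\nu R\Gamma G\mathbf 1}. \tag{7}$$
The denominator is at least one, so $\|\tilde I'''\|\le\operatorname{poly}$.

By Lemma 3 and the law of large numbers, $\nu$ gives suspect $J$ a probability proportional to $g(\mu_J)$. For each suspect, the stationary law of the unending phase is invariant under $R$, so (6) yields $\nu Rf=\hat I+O(\eta N^2)$. Then (7) gives $\|\tilde I-\hat I\|\le\eta\operatorname{poly}$.

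Finally, $q=1/(1+y)$, where $y(z)=(N-1)g(\mu)/g(z)$ is a polynomial of degree less than $m$ with positive coefficients. Hence $0\le y^{(k)}\le(m/z)^ky$, and Lemma 4 gives $\|\hat I'''\|\le\operatorname{poly}$.

By (F1), we can now fix an absolute constant $B$ so large that $\tilde I-\hat I$ and its first two derivatives have norm at most $N^{-2}/2$.

*Step 3: $I$ is close to $\tilde I$.*

Let $\tilde Q$ be the generator of the auxiliary system. Let $Q$ be the generator of the true system with its waiting room removed, and let $\pi$ be its stationary law. Restoring the geometric queue gives
$$I=\frac{\pi f}{1+\pi(\emptyset)\lambda/\Delta},\qquad \Delta=\mu\varepsilon N+z-\mu\ge1. \tag{8}$$
The generators $Q$ and $\tilde Q$ have the same rows at lists of length at least seven.

Put $k_*=\lfloor\varepsilon N/2\rfloor$ and $r=1-\varepsilon/2$. A list of length $k<k_*$ grows at rate at least $\mu(N-k-1)\ge\mu Nr\ge\lambda/r$, and shrinks at rate at most $\lambda$. Also,
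$$r^{k_*-6}\le2^7e^{-\varepsilon^2N/4}\le2^7N^{-K^2/4}.$$
This has three consequences.

(a) The length has drift at least $\lambda\varepsilon/2$ below $k_*$. From any state, it is at least $k_*$ after a mean time of at most $1/a$.

(b) Balancing the flow between consecutive lengths gives $\pi(|s|=k)\le r\,\pi(|s|=k+1)$ for $k<k_*$. Hence $\pi(|s|\le6)=O(N^{-K^2/4})$.

(c) The function $r^{|s|}$ has drift at most $0$ when $7\le|s|<k_*$, and at most $\lambda r^{k_*}$ when $|s|\ge k_*$. Starting from length at least $k_*$, the length therefore falls to six by a stopping time $\tau$ with probability at most $r^{k_*-6}(1+\lambda\,\mathbb E\tau)$.

In the auxiliary system, let $\tau$ be the start of the $(n+1)$st penalty phase, counting one that is in progress at time $0$. Its mean is at most some $T_1\le\operatorname{poly}$ from every state. The laws of the state at time $\tau$, from any two initial states, are within distance $1/4$. By (F2),
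$$\operatorname{osc}h\le3T_1\|\tilde Qh\|\quad\text{for all }h. \tag{9}$$

For the chain $Q$, first wait until the length is at least $k_*$. Then run it together with an identical auxiliary copy, and stop at the time $\tau$ of that copy or when the length falls to six, whichever is first. By (a), this takes mean time at most $T_1+1/a$. By (c), if $K$ is large enough, the stopped states from any two initial states are within distance $1/4+o(1)\le1/2$. So (F2) gives
$$\|Q_1h\|\le\operatorname{osc}h\le4(T_1+1/a)\|Qh\|.$$
By (F3) and (8), $\|I'''\|\le\operatorname{poly}$.

Now solve $\tilde Qh=\tilde I-f$ with $\min h=0$, and extend $h$ by zero to lists shorter than five. By (9), $\|h\|\le3T_1$. We have $\pi Qh=0$, and $Qh=\tilde I-f$ on lists of length at least seven. Therefore
$$|\pi f-\tilde I|\le\pi(|s|\le6)\,(1+\|Qh\|).$$
With (b) and (8), this gives $\|I-\tilde I\|\le N^{-K^2/4}\operatorname{poly}$.

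By (F1), for a large enough absolute constant $K$, the function $I-\tilde I$ and its first two derivatives have norm at most $N^{-2}/2$. Combining this with Step 2 proves the proposition. ∎

### Proof of Theorem 2.

By rotational symmetry, it suffices to consider deviations by server $0$. The same symmetry and (1) give $I(\mu)=\varepsilon$. A deviation above $b_2$ raises her effort cost by more than one and is unprofitable. Put $V=I-c$ and
$$\sigma=\mu c'(\mu)-\varepsilon(1-\varepsilon)\in[\delta,\,b_1c'(b_1)].$$

*Choosing the parameters.* Recall that $q=1/(1+y)$, with $y$ increasing and $y(\mu)=N-1$. For $x=z/\theta>1$, the elasticity of $y$ is
$$\ell(z):=\frac{zy'(z)}{y(z)}=m-1-\frac1{x-1}+\frac{m}{x^m-1},$$
and $\ell\le m$ everywhere. Under (3), it follows that
$$\ell(\mu)=m(1-1/\gamma)+O(1),\qquad \ell(z)=(1-o(1))\,m\quad\text{for }z\ge\mu e^{-\gamma/(2m)}. \tag{10}$$
Direct differentiation gives
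$$\hat I'(\mu)=\frac{N-1}{N^2}\,\frac{\ell(\mu)}{\mu}\,\bigl(v(\mu)-u(\mu)\bigr)+\frac{u'(\mu)}{N}+\frac{N-1}{N}\,v'(\mu).$$
Here $u$ and $v$ do not depend on $m$ or $\theta$. Let $m_*$ be the value of $\ell(\mu)$ at which the right side equals $c'(\mu)$. Lemma 4 and condition 1 give $v(\mu)-u(\mu)=(1+o(1))\varepsilon$, so $m_*=(1+o(1))\sigma N/\varepsilon$.

Take $m=\lceil m_*/(1-1/(6.5\log N))\rceil$. Then
$$\varepsilon/N=(1+o(1))\,\sigma/m,\qquad \delta N/2\le m\le N^{3/2}, \tag{11}$$
so (3) holds. By (10), $\hat I'(\mu)-c'(\mu)$ is negative at $\gamma=6\log N$ and positive at $\gamma=7\log N$, with magnitude $\Omega(1/\log N)$ in both cases. By Proposition 2, the same signs hold for $I'(\mu)-c'(\mu)$. Since $I'(\mu)$ is continuous in $\theta$, we can choose $\gamma$ so that $V'(\mu)=0$ exactly.

*Global optimality.* Let $z\in(b,b_2]$ with $z\ne\mu$, and put $t=m\log(z/\mu)$. We show that $V(z)<V(\mu)$.

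The errors in Proposition 2 are $o(1/m)$. Also, if $|t|\le\gamma/2$, then $|z-\mu|=O((\log N)/N)=o(\varepsilon)$, so
$$v(z)-u(z)=(1+o(1))\,\varepsilon. \tag{12}$$

**Case (I): $|t|\le2$.** Here $y=\Theta(N)$ and $|q'|=O(m/N)$. By (10) and the bound $y''\le(m/z)^2y$,
$$q''=\frac{2(y')^2-(1+y)y''}{(1+y)^3}=\Omega(m^2/N).$$
Lemma 4, (11) and (12) now give
$$\hat I''=-q''(v-u)-2q'(v'-u')+qu''+(1-q)v''\le-\Omega(m)+O(m/N+1).$$
By Proposition 2 and convexity of $c$, the function $V$ is strictly concave on this interval. Since $V'(\mu)=0$, we get $V(z)<V(\mu)$.

**Case (II): $t>2$.** We have $q(z)\le1/N$ and $u=O(1/N)$, so $\hat I(z)\le v(z)+O(N^{-2})$. Also, $\hat I(\mu)\ge(1-1/N)v(\mu)$. By (11),
$$I(z)-I(\mu)\le v(z)-v(\mu)+(1+o(1))\,\sigma/m.$$
On $[\mu,b_2]$, concavity of $v_0$ and convexity of $c$ give $c'-v'\ge(\sigma-o(1))/\mu$. Since $(z-\mu)/\mu>2/m$,
$$V(z)-V(\mu)\le-(2-o(1))\,\sigma/m+(1+o(1))\,\sigma/m<0.$$

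**Case (III): $-\gamma/2\le t<-2$.** By (10), $y(z)\le Ne^{-0.9|t|}$. Hence
$$Nq(z)\ge\frac1{1/N+e^{-0.9|t|}}\ge1+2|t|,$$
because $(1+2|t|)e^{-0.9|t|}\le5e^{-1.8}<0.83$ and $|t|/N\to0$. Writing $\hat I=v-q(v-u)$ and using (11) and (12), we obtain
$$I(\mu)-I(z)\ge v(\mu)-v(z)+(2-o(1))\,\sigma|t|/m.$$
On $[z,\mu]$ we have $c'-v'\le(\sigma+o(1))/\mu$, and $(\mu-z)/\mu\le|t|/m$. Therefore
$$V(\mu)-V(z)\ge(1-o(1))\,\sigma|t|/m>0.$$

**Case (IV): $t<-\gamma/2$.** Since $y$ is increasing, $1-q(z)\le y(z)\le Ne^{-0.45\gamma}\le N^{-1.7}$. Using $\mu/\lambda>1/N$, we get
$$I(z)\le\mu/\lambda'+N^{-1.7}+N^{-2}\le2\mu/\lambda.$$
Condition 2 then gives $V(z)<2\mu/\lambda-c(b)\le\varepsilon-c(\mu)=V(\mu)$. ∎

## PROOFS FROM SECTION 5

### Proof of Theorem 3.

The claim about arbitrary routing policies is Proposition 1. In a symmetric equilibrium, the number of jobs evolves as in the ordinary $M/M/N$ queue, so $\lambda\overline W\le(1-\varepsilon)/\varepsilon$.

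*Part (a), lower bound.* Consider an equilibrium under an idle-list policy. By Proposition 1, $a<\bar a$. If $a\le\bar a/2$, then $N\ge2\lambda/\bar a$ and there is nothing more to prove.

Otherwise, Theorem 1 with $b=a$ gives $\Delta/\lambda\ge\sqrt{(2-o(1))(\log N)/N}$. By (2), for large $\lambda$,
$$\bar a c'(\bar a)-ac'(a)\ge\frac{\Delta/\lambda}{1+\Delta/\lambda}\ge\sqrt{\frac{\log N}{N}}.$$
The function $xc'(x)$ is Lipschitz on $[\bar a/2,\bar a]$. Hence
$$N-\lambda/\bar a=N(\bar a-a)/\bar a=\Omega\bigl(\sqrt{\lambda\log\lambda}\bigr).$$

*Part (a), upper bound.* Put $n=\lambda/\bar a$ and
$$\mu=\bar a\,(1-n^{-1/2}),\qquad N=\Bigl\lceil\frac\lambda\mu\Bigl(1+2K\sqrt{\frac{\log n}{n}}\Bigr)\Bigr\rceil .$$
Then $\varepsilon=(2+o(1))K\sqrt{(\log N)/N}$, so condition 1 of Theorem 2 holds. Condition 3 holds with $\delta=1/2$, because $\mu c'(\mu)\to1$. For condition 2,
$$c(\mu)-c(a)\le\mu c'(\mu)\,\varepsilon\le(1-n^{-1/2})\,\varepsilon\le\varepsilon-2\mu/\lambda,$$
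since $\varepsilon n^{-1/2}$ is of order $\sqrt{\log n}/n$. So $\mu$ is a symmetric equilibrium under some idle-list policy. Its cost is at most
$$c_SN+\overline w/\varepsilon=c_S\lambda/\bar a+O\bigl(\sqrt{\lambda\log\lambda}\bigr).$$

*Part (b).* The lower bound is Proposition 1. Since $bc'(b)<1$, the maximum defining $a_b$ is attained at some $\mu>b$, and $a_b>b$. Put $\varepsilon_b=c(\mu)-c(b)=1-a_b/\mu\in(0,1)$. The first order condition for the maximum is $\mu c'(\mu)=1-\varepsilon_b$.

Take $N=\lceil\lambda/a_b\rceil+j$, where $j>2(\mu/a_b)^2$ is a fixed integer. Then $a\to a_b$ and $\varepsilon\to\varepsilon_b$. So, for large $\lambda$, we have $b\le a<\mu$, condition 1 holds, and condition 3 holds with $\delta=(1-\varepsilon_b)^2/2$. Condition 2 holds because
$$\varepsilon-\varepsilon_b=\frac{a_b-a}{\mu}\ge\frac{j\,a_b}{N\mu}\ge\frac{2\mu}{\lambda}.$$
Theorem 2 gives a symmetric equilibrium of cost at most $c_SN+\overline w/\varepsilon=c_S\lambda/a_b+O(1)$. ∎
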